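# Optimal Rerandomization in Mendelian Randomization: The Efficient Selection Rule and the Cost of the Winner's Curse

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rerandomized inverse variance weighted (RIVW) estimator removes the winner's curse by adding Gaussian noise to instrument selection. We ask which random selection rule is best, and whether an estimator of any other kind can improve on it. We derive the semiparametric efficiency bound under pleiotropy with conditional mean zero, both for complete summary data and for data in which only significant associations are published. For every nonzero causal effect and every symmetric effect size distribution, a smoothed RIVW estimator attains the bound. Its selection probability is obtained from a Sturm–Liouville equation, in which the publication threshold is a Dirichlet boundary condition. Under homoskedastic pleiotropy, Gaussian noise is never efficient, and its relative efficiency can be arbitrarily small even after optimal tuning. We also give a closed-form estimator that attains the bound without knowledge of the effect size distribution.

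**Contents.** I. Introduction. II. Setup and Notation. III. Inverse Variance Weighting with a General Selection Rule. IV. Efficient Instrument Selection. V. Gaussian Pseudo SNPs. VI. Information Cost of the Winner's Curse. VII. Auxiliary Lemmas. VIII. Proofs.

## I. Introduction

### I.1. Motivation

Two-sample Mendelian randomization usually selects instruments and estimates their effects from the same exposure study. Ma, Wang and Wu [10] remove the resulting bias by adding a Gaussian "pseudo SNP" to each z-score before thresholding, and then Rao–Blackwellizing. Their smoothed estimator (sRIVW) replaces each selection indicator by its conditional probability.

The noise enters this construction as a device for obtaining unbiasedness. One would expect it to cost precision, and a better method to dispense with random selection altogether. We show that the loss comes only from the choice of noise distribution.

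### I.2. Contributions

First, we find the efficiency bound and all sign-invariant influence functions in the model (Theorem 1).

Second, we show that the efficient estimator is an sRIVW estimator with a genuine selection probability (Theorem 2). For normal scale mixtures of effect sizes and homoskedastic pleiotropy, the optimal rule adds two squared pseudo SNPs to the squared z-score and compares the sum with a random cutoff. A feasible estimator has the same influence function (Theorem 3).

Third, we show that Gaussian pseudo SNPs miss the bound, by an unbounded factor when instruments are sparse (Theorem 4).

Finally, we quantify the information lost to the winner's curse when only significant associations are available (Theorem 5).

### I.3. Existing Literature

The debiased IVW (dIVW) estimator is due to [15], and randomized selective inference was developed in [13]. Liu et al. [9] extend RIVW to overlapping samples and weaken its conditions for asymptotic normality, while retaining Gaussian noise. MR-APSS [6] corrects for selection within a parametric model. To our knowledge, neither the optimal selection rule nor the efficiency bound below has been determined.

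For errors-in-variables regression with Gaussian errors in both equations, efficiency was settled in [1]. The empirical Bayes weights of [16] exploit the same structure. Such weights depend on the outcome, and Theorem 1 shows that this is not possible in our model. At the other extreme, if the slope is only a projection coefficient, all regular asymptotically linear estimators are equivalent to the classical corrected estimator [4], which here is dIVW.

Our model lies between these two. The closest work is that of Garcia and Ma [5], who study general conditional mean models with mismeasured covariates and obtain locally efficient estimators from working models. Step 2 in the proof of Theorem 1 is a version of their tangent space calculation. Our additions are its explicit solution, the treatment of truncated data, global efficiency, and the identification of the solution with a selection rule. The Gaussian identities we use go back to [12]; see [11] for unbiased estimating functions under normal measurement error.

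## II. Setup and Notation

Let $(\hat\gamma_j,\hat\Gamma_j)$, $1\le j\le p$, be the estimated SNP-exposure and SNP-outcome associations, with standard errors $(\sigma_{X_j},\sigma_{Y_j})$. We take the ratio $r=\sigma_{Y_j}/\sigma_{X_j}>0$ to be common to all SNPs, and set $X_j=\hat\gamma_j/\sigma_{X_j}$ and $Y_j=\hat\Gamma_j/\sigma_{X_j}$.

**Assumption 1.** (i) The pairs $(X_j,Y_j)$ are independent copies of
$$X=\mu+u_X,\qquad Y=\beta\mu+\alpha+u_Y,$$
where $u_X\sim\mathcal N(0,1)$, $u_Y\sim\mathcal N(0,r^2)$ and $(\mu,\alpha)\sim Q$ are independent.

(ii) $0<\kappa=\mathbb E[\mu^2]<\infty$, $\mathbb E[\alpha|\mu]=0$, and $\mathbb E[\alpha^2|\mu]$ is bounded.

(iii) $(\mu,\alpha)$ and $(-\mu,-\alpha)$ have the same distribution. ■

Both $\beta$ and $Q$ are unknown. Part (ii) is our definition of balanced pleiotropy. Part (iii) can be enforced by choosing each reference allele at random. We call $Q$ *homoskedastic* if $\mathbb E[\alpha^2|\mu]$ is constant, which includes the case of no pleiotropy.

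The next condition is assumed only in Theorem 1(i).

**Assumption 2.** $Q$ has an absolutely continuous component whose density is positive on some open rectangle. ■

The balanced pleiotropy design in [10, Supplement, Section VIII.2] satisfies both assumptions.

We fix a publication threshold $t\ge0$ and observe
$$O_j=\big(X_j\mathbf 1(|X_j|>t),\,Y_j\big).$$
Thus $t=0$ gives complete summary data, and $t=5.45$ gives the genome-wide significant hits of the exposure study.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $f$ be the density of $X$. Define the smooth functions
$$m(x)=\mathbb E[\mu|X=x],\qquad v(x)=r^2+\mathbb E[\alpha^2|X=x],\qquad a(x)=v(x)+\beta^2 .$$
Tweedie's formula states that $f'/f=m-x$. For a function $g$, put
$$\mathcal Dg(x)=xg(x)-g'(x),\qquad \psi_g=Yg(X)-\beta\,\mathcal Dg(X),\qquad \|g\|^2=\int\big(ag^2+\beta^2g'^2\big)f .$$
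Let $\mathcal H_t$ be the Hilbert space of odd functions that vanish on $[-t,t]$ and have finite norm. Its elements are required to be locally absolutely continuous if $\beta\neq0$. If $\beta=0$, the terms containing $g'$ are absent from $\psi_g$ and $\|g\|$.

## III. Inverse Variance Weighting with a General Selection Rule

A *selection rule* is an even function $w:\mathbb R\to(0,1]$ with a locally absolutely continuous derivative, such that $g=\mathcal Dw$ and $g'$ belong to $L^2(f)$. SNP $j$ is selected with probability $w(X_j)$. Define
$$\hat\mu_{\rm RB}=X-(\log w)'(X),\qquad \hat\sigma^2_{\rm RB}=1-(\log w)''(X).$$
The rule in [10] is
$$w_{\lambda,\eta}(x)=\mathbb P\big[|x+Z|>\lambda\big],\qquad Z\sim\mathcal N(0,\eta^2),$$
and for this rule $\hat\mu_{\rm RB}$ and $\hat\sigma^2_{\rm RB}$ are the standardized Rao–Blackwellized quantities of [10, Section 3].

Differentiation gives $w\hat\mu_{\rm RB}=\mathcal Dw$ and $w(\hat\mu_{\rm RB}^2-\hat\sigma_{\rm RB}^2)=\mathcal D^2w$. Hence the sRIVW estimator with rule $w$ is
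$$\hat\beta_g=\frac{\sum_jY_j\,g(X_j)}{\sum_j\mathcal Dg(X_j)},\qquad g=\mathcal Dw. \tag{1}$$
The choice $w\equiv1$ gives dIVW.

**Lemma 1.** *Suppose Assumption 1 holds. Let $g$ be locally absolutely continuous with $g,g'\in L^2(f)$. Then*
$$\mathbb E[\mathcal Dg(X)|\mu]=\mu\,\mathbb E[g(X)|\mu],\qquad \mathbb E[\psi_g|\mu,\alpha]=\alpha\,\mathbb E[g(X)|\mu],\qquad \mathbb E[\psi_g^2]=\|g\|^2 .$$
*If $\mathbb E[\mu g(X)]\ne0$, then $\hat\beta_g$ has influence function $\psi_g/\mathbb E[\mu g(X)]$, and*
$$\sqrt p\,(\hat\beta_g-\beta)\xrightarrow{d}\mathcal N\big(0,1/J(g)\big),\qquad J(g)=\frac{(\mathbb E[\mu g(X)])^2}{\|g\|^2}.$$
*For $\beta=0$, the two identities for $\psi_g$ hold for every $g\in L^2(f)$.* ■

Applied to $w$, the first identity shows that $\hat\mu_{\rm RB}$ is unbiased given selection, and that $\mathbb E[\mu\,\mathcal Dw(X)]=\mathbb E[\mu^2w(X)]>0$.

The unsmoothed RIVW estimator multiplies the $j$th terms in (1) by the selection indicator divided by $w(X_j)$. This replaces $\mathbb E[\psi_g^2]$ by $\mathbb E[\psi_g^2/w(X)]$, which is at least as large. We therefore study the smoothed version.

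## IV. Efficient Instrument Selection

### IV.1. Efficiency Bound

The map $k\mapsto\mathbb E[\mu k(X)]$ is a nonzero bounded linear functional on $\mathcal H_t$. Hence there is a unique $g_*\in\mathcal H_t$ such that
$$\int\big(ag_*k+\beta^2g_*'k'\big)f=\int mkf\qquad\text{for all }k\in\mathcal H_t. \tag{2}$$
By the Cauchy–Schwarz inequality,
$$\mathcal I_t:=\|g_*\|^2=\max_{g\in\mathcal H_t\setminus\{0\}}J(g)=\max_{g\in\mathcal H_t}\big\{2\mathbb E[\mu g(X)]-\|g\|^2\big\}, \tag{3}$$
and $J(g)=\mathcal I_t$ only for multiples of $g_*$. Our first theorem shows that estimators outside the class (1) cannot do better.

**Theorem 1.** *Suppose Assumption 1 holds and $O_1,\dots,O_p$ are observed.*

*(i) Under Assumption 2, the efficient score for $\beta$ is $\psi_{g_*}$. The limit law of every regular estimator is therefore a convolution with $\mathcal N(0,1/\mathcal I_t)$. Moreover, if a regular asymptotically linear estimator is unchanged when all observations change sign, its influence function is $\psi_g/\mathbb E[\mu g(X)]$ for some $g\in\mathcal H_t$.*

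*(ii) Let $\mathcal U$ be any neighborhood of $(\beta,Q)$ in the model, with total variation distance on $Q$. Let $\ell(z)=\min(z^2,c)$ with $c>0$. Every sequence of estimators satisfies*
$$\liminf_{p\to\infty}\ \sup_{(\beta',Q')\in\mathcal U}\mathbb E_{\beta',Q'}\big[\ell\big(\sqrt p(\hat\beta-\beta')\big)\big]\ \ge\ \mathbb E\big[\ell\big(\mathcal N(0,1/\mathcal I_t)\big)\big].\qquad■$$

### IV.2. Optimal Selection Rule

Any $g\in\mathcal H_t$ can be written as $\mathcal Dw$, but in general $w$ changes sign or is unbounded, and so is not a probability. Our main result is that neither happens at the optimum.

**Theorem 2.** *Suppose Assumption 1 holds and $\beta\ne0$.*

*(i) On $[t,\infty)$, $g_*$ is the unique solution with finite norm of*
$$-\beta^2(fg')'+afg=mf,\qquad g(t)=0. \tag{4}$$

*(ii) The function*
$$W(x)=e^{x^2/2}\int_{|x|}^\infty g_*(y)e^{-y^2/2}\,dy$$
*is positive and bounded. Consequently $w_*=W/\sup W$ is a selection rule. Its sRIVW estimator uses only SNPs with $|X_j|>t$ and has asymptotic variance $1/\mathcal I_t$. Up to a constant factor, no other selection rule has these two properties.*

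*(iii) Suppose further that $Q$ is homoskedastic and that $\mu$ is a scale mixture of centered normals, with an atom at zero allowed. Then $g_*(x)/x$, $x>0$, is proportional to the distribution function of a random variable $L\ge t$, and*
$$w_*(x)=\mathbb P\big[x^2+Z_1^2+Z_2^2>L^2\big], \tag{5}$$
*where $Z_1,Z_2\sim\mathcal N(0,1)$ and $L$ are independent.* ■

Part (iii) covers spike-and-slab distributions. It shows that the efficient rule favors more significant SNPs, although no such constraint was imposed. The two pseudo SNPs in (5) reflect the classical pre-test identity $\mathbb E[X\mathbf 1(X^2>c)|\mu]=\mu\,\mathbb P[X^2+Z_1^2+Z_2^2>c\,|\,\mu]$; see [7].

On $[-t,t]$ we have $w_*\propto e^{x^2/2}$, so that $\hat\mu_{\rm RB}=\hat\sigma_{\rm RB}^2=0$ there. Unpublished SNPs may thus be selected, but they contribute exactly zero.

For $\beta=0$, equation (2) gives $g_*=(m/v)\mathbf 1(|x|>t)$. Theorem 3 covers this case as well.

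**Remark 1.** Let $\mu\sim\mathcal N(0,s)$ and let $Q$ be homoskedastic. Put $\sigma^2=1+s$ and $\nu=a\sigma^2/\beta^2$. Substitution in (4) verifies that, for $x\ge t$,
$$g_*(x)=\frac{s}{a\sigma^2+\beta^2}\Big\{x-t\,\frac{k(x)}{k(t)}\Big\},\qquad k(x)=\int_0^\infty y^{\nu-1}e^{-y^2/2-xy/\sigma}\,dy .\qquad■$$

### IV.3. Feasible Estimator

The rule $w_*$ depends on $(\beta,Q)$. To attain the bound without estimating $Q$, consider the soft-thresholding functions $B_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ for $\lambda\ge t$. By Lemma 1, each of the estimators
$$\hat\beta_{B_\lambda}=\frac{\sum_{|X_j|>\lambda}Y_j\operatorname{sgn}(X_j)(|X_j|-\lambda)}{\sum_{|X_j|>\lambda}\big\{|X_j|(|X_j|-\lambda)-1\big\}}$$
is free of the winner's curse. We combine them by regularized GMM, in the spirit of [3].

Let $\lambda_1=t,\lambda_2,\dots$ be dense in $[t,\infty)$. Define the $K$-vectors
$$N_j=\big(Y_jB_{\lambda_l}(X_j)\big)_{l\le K},\qquad D_j=\big(\mathcal DB_{\lambda_l}(X_j)\big)_{l\le K},$$
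with averages $\bar N$ and $\bar D$. With $\tilde\beta=\hat\beta_{B_t}$ and a ridge parameter $\zeta>0$, set
$$\hat\Omega=\frac1p\sum_j(N_j-\tilde\beta D_j)(N_j-\tilde\beta D_j)^\top,\qquad \hat c=(\hat\Omega+\zeta I)^{-1}\bar D,\qquad \hat\beta_{\rm eff}=\frac{\hat c^\top\bar N}{\hat c^\top\bar D}.$$

**Theorem 3.** *Suppose Assumption 1 holds and $\mathbb E[\mu^8+\alpha^8]<\infty$. Let $K\to\infty$, $\zeta\to0$ and $K/\zeta=o(p^{1/3})$. Then, for every $\beta$ and every $t\ge0$,*
$$\sqrt p\,(\hat\beta_{\rm eff}-\beta)=\frac1{\mathcal I_t\sqrt p}\sum_j\psi_{g_*}(O_j)+o_p(1)\xrightarrow{d}\mathcal N(0,1/\mathcal I_t),$$
*and $\hat c^\top\bar D\xrightarrow{p}\mathcal I_t$.* ■

A valid standard error is therefore $(p\,\hat c^\top\bar D)^{-1/2}$.

## V. Gaussian Pseudo SNPs

Existing rules use the complete summary data, so we compare them with $\mathcal I_0$.

**Theorem 4.** *Suppose Assumption 1 holds and $Q$ is homoskedastic.*

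*(i) For all $\beta$, $\lambda>0$ and $\eta>0$, we have $J(\mathcal Dw_{\lambda,\eta})<\mathcal I_0$. The dIVW estimator attains $\mathcal I_0$ if and only if $\mu$ is normal.*

*In (ii) and (iii), let $\mu\sim(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,s)$ with $0<\varepsilon\le1/2$, and hold $\beta$ and $v$ fixed.*

*(ii) For fixed $s>1$ and $\eta>0$, as $\varepsilon\to0$,*
$$\sup_{\lambda>0}\frac{J(\mathcal Dw_{\lambda,\eta})}{\mathcal I_0}\le\varepsilon^{\Delta+o(1)},\qquad \Delta=\frac{\eta^2(s-1)}{2s(1+s+\eta^2)} .$$

*(iii) Let $s=1$ and $\beta\neq0$. Every selection rule $w(x)=\mathbb P[|x+Z|>\lambda]$, with $\lambda\ge0$ and $Z$ having a symmetric log-concave density, satisfies*
$$\frac{J(\mathcal Dw)}{\mathcal I_0}\le\frac{C}{\sqrt{\log(1/\varepsilon)}},$$
*where $C$ depends only on $\beta$ and $v$.* ■

By Theorems 3 and 4, $\hat\beta_{\rm eff}$ strictly improves on RIVW and sRIVW at every homoskedastic $Q$ with eight moments, whatever their tuning. Part (iii) shows that efficiency cannot be kept bounded away from zero by tuning $\eta$ as well, or by switching to Laplace or logistic noise. These losses can be modest at realistic parameter values. For example, $s=10$ and $\eta=0.5$ give $\Delta=0.01$.

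**Remark 2.** In [10] the $\gamma_j$ are fixed. Without pleiotropy, the variance $V_{\rm sRIVW}$ in their Theorem S.5 equals $1/(pJ(g))$, with $Q$ the symmetrized empirical distribution of $(\gamma_j/\sigma_{X_j},0)$. This $Q$ satisfies Assumption 1. Hence, for every finite configuration of effects and $\beta\ne0$, the rule of Theorem 2(ii) with $t=0$ minimizes $V_{\rm sRIVW}$ exactly. By Theorem 4(i), no Gaussian rule does. ■

## VI. Information Cost of the Winner's Curse

Write $\mathcal I_t(\beta)$ for the bound as a function of the causal effect, with $Q$ fixed.

**Theorem 5.** *Suppose Assumption 1 holds and $Q$ is homoskedastic. As $\beta\to0$, we have $\mathcal I_0(\beta)=\mathbb E[m(X)^2]/v+O(\beta^2)$, whereas for $t>0$,*
$$\mathcal I_t(\beta)=\frac{\mathbb E[m(X)^2\mathbf 1(|X|>t)]}{v}-\frac{2m(t)^2f(t)}{v^{3/2}}\,|\beta|+o(|\beta|).\qquad■$$

The first term accounts for having fewer SNPs. The second is the cost of the winner's curse. It is of first order in $|\beta|$, it is proportional to the density of SNPs at the threshold, and by Theorem 1 no estimator avoids it.

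**Remark 3.** Our limit theorems hold $Q$ fixed as $p\to\infty$ and assume independent SNPs. Theorem 4(ii) and (iii) compare the resulting asymptotic variances. We do not claim that Theorem 3 is uniform over increasingly sparse $Q$. If more is known about pleiotropy, for instance that it is Gaussian and independent of $\mu$, a smaller variance may be attainable [1]. ■

## VII. Auxiliary Lemmas

Let $\|\cdot\|_\phi$ denote the norm of $L^2(\phi)$. Lemmas 3 and 4 are stated under Assumption 1.

**Lemma 2.** *If $k\in L^2(\phi)$ is locally absolutely continuous, then*
$$\|\mathcal Dk\|_\phi^2=\|k\|_\phi^2+\|k'\|_\phi^2,$$
*where both sides may be infinite. If they are finite, then $\int(\mathcal Dk)\phi=0$.* ■

**Lemma 3.** *The function $m$ is odd and strictly increasing. It satisfies $|m(x)-x|\le|x|+\sqrt\kappa$ and $\mathbb E[m'(X)^2]\le3$.* ■

**Lemma 4.** *The compactly supported elements of $\operatorname{span}\{B_{\lambda_l}:l\ge1\}$ are dense in $\mathcal H_t$.* ■

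## VIII. Proofs

### VIII.1. Proof of Lemma 1

We have $\mathcal Dg(X)=\mu g(X)+\{u_Xg(X)-g'(X)\}$, and therefore
$$\psi_g=(\alpha+u_Y)g(X)-\beta\{u_Xg(X)-g'(X)\}.$$
Since $\mathbb E[\alpha+u_Y|\mu,u_X]=0$, conditioning on $(\mu,u_X)$ gives
$$\mathbb E[\psi_g^2]=\mathbb E[v(X)g(X)^2]+\beta^2\,\mathbb E\big[\{u_Xg(X)-g'(X)\}^2\big]. \tag{6}$$
Given $\mu$, apply Lemma 2 to $k(u)=g(\mu+u)$. This proves the three identities. The limit statements follow from $\hat\beta_g-\beta=\sum_j\psi_g(X_j,Y_j)/\sum_j\mathcal Dg(X_j)$. ■

### VIII.2. Proof of Theorem 1

*Step 1: scores.* Let $\Xi$ be the set of bounded functions $\xi(\mu,\alpha)$ with $\mathbb E[\xi]=0$ and $\mathbb E[\alpha\xi|\mu]=0$. Call a function even if it is unchanged when all its arguments change sign.

For even $\xi\in\Xi$ and $b\in\mathbb R$, the path $\theta\mapsto(\beta+b\theta,(1+\theta\xi)Q)$ stays in the model for small $\theta$. The law of $(\mu,\alpha,X,Y)$ is differentiable in quadratic mean along it, with score $b\mu u_Y/r^2+\xi$. By [14, Lemma 25.34], the law of $O$ has score
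$$bS_\beta+\mathbb E[\xi|O],\qquad S_\beta=\mathbb E[\mu u_Y/r^2\,|\,O].$$
Regularity of estimators is needed only along these paths.

Let $\mathcal T$ be the space of even, centered, square integrable functions of $O$ that are orthogonal to every even $\xi\in\Xi$. All the scores above are even, so the efficient score is the projection of $S_\beta$ on $\mathcal T$. We claim that
$$\mathcal T=\{\psi_g:g\in\mathcal H_t\}. \tag{7}$$
The inclusion $\supseteq$ follows from Lemma 1. For the converse, fix $\psi\in\mathcal T$ and regard it as a function of $(x,y)$.

*Step 2: the conditional mean of $\psi$.* The function $H=\mathbb E[\psi|\mu,\alpha]$ is even. It is orthogonal to all of $\Xi$, because the even part of any $\xi\in\Xi$ lies in $\Xi$.

Let $\xi_0$ be any bounded function of $(\mu,\alpha)$. With the convention $0/0=0$, the function $b(\mu)=\mathbb E[\alpha\xi_0|\mu]/\mathbb E[|\alpha|\,|\mu]$ is bounded. After centering, $\xi_0-b(\mu)\operatorname{sgn}\alpha$ belongs to $\Xi$. Hence
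$$\mathbb E[H\xi_0]=\mathbb E[b(\mu)H\operatorname{sgn}\alpha]=\mathbb E[\xi_0\,\alpha\,k(\mu)],\qquad k(\mu)=\frac{\mathbb E[H\operatorname{sgn}\alpha\,|\mu]}{\mathbb E[|\alpha|\,|\mu]} .$$
Since $\xi_0$ is arbitrary, $H=\alpha k(\mu)$ almost surely.

*Step 3: linearity in the outcome.* Let $\phi_r$ be the $\mathcal N(0,r^2)$ density, and set
$$\Psi(\mu,\Gamma)=\iint\psi(x,y)\,\phi(x-\mu)\,\phi_r(y-\Gamma)\,dx\,dy .$$
By Assumption 2 and Step 2, there is an open rectangle $I_1\times I_2$ on which, almost everywhere, this integral converges absolutely and equals $k(\mu)(\Gamma-\beta\mu)$.

Up to a Gaussian factor, $\Psi$ is a Laplace transform. Its domain of absolute convergence is convex, and it is smooth in the interior of that domain. Thus, after modifying $k$ on a null set, $\Psi=k(\mu)(\Gamma-\beta\mu)$ throughout the rectangle.

Choose distinct $\Gamma_0,\Gamma_1\in I_2$, and define $g$ and $d$ by
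$$\Gamma_i\,g(x)-d(x)=\int\psi(x,y)\phi_r(y-\Gamma_i)\,dy,\qquad i=0,1 .$$
For $\mu\in I_1$ we then have
$$\int g(x)\phi(x-\mu)\,dx=k(\mu),\qquad\int d(x)\phi(x-\mu)\,dx=\beta\mu\, k(\mu). \tag{8}$$
So $yg(x)-d(x)$ and $\psi(x,y)$ have the same transform on the rectangle. By uniqueness of Laplace transforms, they agree almost everywhere.

*Step 4: identification of $d$.* If $\beta=0$, then (8) gives $d=0$. Otherwise, fix $\mu_0\in I_1$ and consider the integrable functions $G_1=g\phi e^{\mu_0x}$ and $G_2=d\phi e^{\mu_0x}$. Analytic continuation of (8) gives
$$\int G_2e^{i\omega x}\,dx=\beta(\mu_0+i\omega)\int G_1e^{i\omega x}\,dx,\qquad\omega\in\mathbb R .$$
Thus $G_2=\beta(\mu_0G_1-G_1')$ as distributions. It follows that $g$ has a locally absolutely continuous version, and that $d=\beta\,\mathcal Dg$.

In both cases $\psi=\psi_g$. Identity (6) holds with values in $[0,\infty]$, so Lemma 2 gives $\|g\|^2=\mathbb E[\psi^2]<\infty$. Since $\psi$ is even, $g$ is odd. Since $\psi$ is a function of $O$, $g$ is constant on $[-t,t]$, and hence zero there. This proves (7).

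*Step 5: part (i).* For $g\in\mathcal H_t$, equation (2) and Lemma 1 give
$$\mathbb E[\psi_gS_\beta]=\mathbb E[\mu g(X)]=\mathbb E[\psi_g\psi_{g_*}].$$
The efficient score is therefore $\psi_{g_*}$, with variance $\mathcal I_t$. The convolution statement follows from [14, Theorem 25.20 and Lemma 25.25].

By Le Cam's third lemma, the influence function $\psi$ of a regular estimator is orthogonal to the nuisance scores and satisfies $\mathbb E[\psi S_\beta]=1$. Sign invariance makes it even. So (7) gives $\psi=\psi_g$ with $\mathbb E[\mu g(X)]=1$.

*Step 6: part (ii).* For small $\delta>0$, the law $Q_\delta=(1-\delta)Q+\delta\,\mathcal N(0,1)^{\otimes2}$ satisfies both assumptions, and $(\beta,Q_\delta)$ is interior to $\mathcal U$. The local asymptotic minimax theorem [14, Theorem 25.21] gives the claim with $\mathcal I_t(Q_\delta)$ in place of $\mathcal I_t(Q)$.

By (3) and Lemma 4, $\mathcal I_t(Q)$ is the supremum of $2\mathbb E[\mu g(X)]-\mathbb E[\psi_g^2]$ over a class of functions that does not depend on $Q$. It is therefore convex in $Q$, and $\limsup_{\delta\to0}\mathcal I_t(Q_\delta)\le\mathcal I_t(Q)$. Let $\delta\to0$. ■

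### VIII.3. Proof of Theorem 2

By symmetry, (2) holds with both integrals taken over $[t,\infty)$. Test functions below are extended to odd functions that vanish on $[-t,t]$.

*Part (i).* Equation (2) is the weak form of (4). The coefficients are smooth and $f>0$, so $g_*$ is a classical solution, smooth up to $t$. Conversely, a solution with finite norm satisfies (2) for compactly supported $k$, and hence for all $k$ by Lemma 4.

*Part (ii).* Take $k=\min(g_*,0)$ in (2). Since $m\ge0$ on $[t,\infty)$, we get $\|k\|^2\le0$. So $g_*\ge0$ on $[t,\infty)$. By (4) and Lemma 3, $g_*$ cannot vanish on a subinterval of $(t,\infty)$. Therefore $W>0$.

For the upper bound, let $A=2/r^2$, $\bar g(x)=A(x+\sqrt\kappa)$ and $k=(g_*-\bar g)_+$. Then $k(t)=0$ and $k$ has finite norm. Both $kf$ and $(kf)'$ are integrable, so
$$\int_t^\infty k'f=-\int_t^\infty k(m-x)f .$$
Combining this with (2),
$$\int_t^\infty(ak^2+\beta^2k'^2)f=\int_t^\infty\big\{m-a\bar g+\beta^2A(m-x)\big\}kf .$$
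Since $a\ge r^2+\beta^2$, Lemma 3 gives
$$a\bar g\ \ge\ 2(x+\sqrt\kappa)+\beta^2A(x+\sqrt\kappa)\ \ge\ m+\beta^2A(m-x).$$
Hence $k=0$. This shows that $g_*\le A(x+\sqrt\kappa)$, and so $W\le A(1+\sqrt{\pi\kappa/2})$.

Differentiation gives $\mathcal DW=g_*$. Thus $w_*$ is a selection rule, its estimator is $\hat\beta_{g_*}$, and $J(g_*)=\mathcal I_t$.

If another rule $w$ has the stated properties, then $\mathcal Dw=c\,g_*$ for some constant $c$. The bounded function $w-cW$ is then a multiple of $e^{x^2/2}$, and so it is zero.

*Part (iii).* Write $\mu|S\sim\mathcal N(0,S)$. Then
$$M(x):=m(x)/x=\mathbb E\big[S/(1+S)\,\big|\,X=x\big]\in[0,1].$$
The family $\mathcal N(0,1+S)$ has monotone likelihood ratio in $x^2$, so $M$ is nondecreasing on $(0,\infty)$. As $a$ is constant, $q=a+\beta^2(1-M)$ is positive and nonincreasing. Hence $R=M/q$ is nondecreasing.

Put $h=g_*/x$ and $U=x^2fh'=(xg_*'-g_*)f$. On $(t,\infty)$, equation (4) becomes
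$$\beta^2U'=x^2fq\,(h-R). \tag{9}$$
Suppose $h'(x_0)<0$ for some $x_0>t$. Let $(x_1,x_2)\subseteq(t,\infty)$ be the maximal interval containing $x_0$ on which $h'<0$. On this interval $h-R$ is decreasing. There are two cases.

If $h(x_0)\le R(x_0)$, then (9) gives $U\le U(x_0)<0$ on $[x_0,x_2)$. This forces $x_2=\infty$ and $h'\le U(x_0)/(x^2f)$. Since $\int x^2f<\infty$, the Cauchy–Schwarz inequality gives $\int_{x_0}^\infty(x^2f)^{-1}=\infty$. So $h\to-\infty$, which contradicts $g_*\ge0$.

If $h(x_0)>R(x_0)$, then (9) gives $U\le U(x_0)<0$ on $(x_1,x_0]$. This forces $x_1=t$. But $U(t+)=t\,g_*'(t+)f(t)\ge0$, because $g_*\ge0=g_*(t)$. This is again a contradiction.

Therefore $h$ is nondecreasing on $(0,\infty)$. It vanishes on $(0,t]$, and $0<h(\infty)\le A$. Let $L$ have distribution function $h/h(\infty)$. The substitution $y^2=x^2+z$ gives
$$W(x)=\int_0^\infty h\big(\sqrt{x^2+z}\big)\,\tfrac12e^{-z/2}\,dz .$$
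Here $\tfrac12e^{-z/2}$ is the density of $Z_1^2+Z_2^2$, and $\sup W=h(\infty)$. This proves (5). ■

### VIII.4. Proof of Theorem 3

For $c\in\mathbb R^K$, write $g_c=\sum_lc_lB_{\lambda_l}$. Let $\Omega$ be the Gram matrix of $B_{\lambda_1},\dots,B_{\lambda_K}$ in $\mathcal H_t$, and let $d_l=\langle B_{\lambda_l},g_*\rangle$. By Lemma 1 and (2), $\mathbb E[D_j]=d$, and $N_j-\beta D_j$ has mean zero and covariance $\Omega$.

The vector $c_0=(\Omega+\zeta I)^{-1}d$ minimizes $\|g_c-g_*\|^2+\zeta|c|^2$. By Lemma 4, the minimum tends to zero. Hence
$$\|g_{c_0}-g_*\|\to0,\qquad|c_0|=o(\zeta^{-1/2}).$$

Every coordinate of $N_j$ and $D_j$ is bounded in absolute value by $1+X_j^2+Y_j^2$, which has four moments. Also $d_1>0$ by Lemma 3, so $\tilde\beta-\beta=O_p(p^{-1/2})$. Coordinatewise moment bounds give
$$|\bar D-d|+|\bar N-\beta\bar D|=O_p\big(\sqrt{K/p}\big),\qquad|\bar D|=O_p(\sqrt K),\qquad\|\hat\Omega-\Omega\|_{\rm F}=O_p(K/\sqrt p).$$
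It follows that
$$|\hat c-c_0|=\Big|(\hat\Omega+\zeta I)^{-1}\big\{\bar D-d-(\hat\Omega-\Omega)c_0\big\}\Big|=O_p\big(K\zeta^{-3/2}p^{-1/2}\big)=o_p(K^{-1/2}).$$
Consequently $\hat c^\top\bar D=\langle g_{c_0},g_*\rangle+o_p(1)\xrightarrow{p}\mathcal I_t$, and
$$\sqrt p\,\hat c^\top(\bar N-\beta\bar D)=p^{-1/2}\sum_j\psi_{g_{c_0}}(O_j)+o_p(1).$$
Replacing $g_{c_0}$ by $g_*$ changes the normalized sum by a centered variable with variance $\|g_{c_0}-g_*\|^2\to0$. ■

### VIII.5. Proof of Theorem 4

*Part (i).* If $J(g)=\mathcal I_0$, then $g=cg_*$ with $c\neq0$. By (4), or by (2) when $\beta=0$,
$$ag-\beta^2g''+\beta^2xg'=m\,(c+\beta^2g'). \tag{10}$$
For $g(x)=x$, this holds for some $c$ exactly when $m$ is linear. By Tweedie's formula, that means that $X$, and hence $\mu$, is normal. Together with the uniqueness in Theorem 2(i), this proves the statement on dIVW.

Now suppose that (10) holds for $g=\mathcal Dw$ with $w=w_{\lambda,\eta}$. Both functions are entire. So is
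$$F(z)=\mathbb E\big[e^{z\mu-\mu^2/2}\big],$$
which satisfies $|F(z)|\le e^{|z|^2/2}$, and $m=F'/F$ on the real line. Hence, on $\mathbb C$,
$$F\,(ag-\beta^2g''+\beta^2zg')=F'\,(c+\beta^2g'). \tag{11}$$

Let $\beta=0$. Then $F'/F=ag/c$ is entire, so $F$ has no zeros. By Hadamard's factorization theorem, $\log F$ is a polynomial of degree at most two, and $g$ is linear. Since $g(x)-x\to0$ as $x\to\infty$, we get $\mathcal D(w-1)=0$. Boundedness of $w$ then gives $w\equiv1$, which is false.

Let $\beta\ne0$. Fix $\theta\in(\pi/4,\pi/2)$, and let $z=\rho e^{i\theta}$ with $\rho\to\infty$. Put $G(z)=\eta^{-1}\phi((z-\lambda)/\eta)$ and $\tau=1+\eta^{-2}$. Since $w'(z)=G(z)(1-e^{-2\lambda z/\eta^2})$,
$$w'\sim G,\qquad w''\sim-\eta^{-2}zG,\qquad w'''\sim\eta^{-4}z^2G .$$
The derivative of $\log|G|$ in $\rho$ is at least $\lambda\cos\theta/\eta^2>0$. So $|G|\to\infty$ and $w=O(|G|)$. Therefore
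$$g=O(\rho|G|),\qquad g'\sim\tau zG,\qquad g''\sim-\tau\eta^{-2}z^2G .$$
For large $\rho$, equation (11) shows that $F'/F$ has no pole on the ray and that $F'/F\sim\tau z$. Integrating,
$$\rho^{-2}\log|F(\rho e^{i\theta})|\to\tfrac{\tau}{2}\cos2\theta .$$
Since $\tau>1$, this limit is below $-1/2$ for $\theta$ near $\pi/2$.

On the other hand, for a nonzero entire function of at most order two and finite type, the indicator $\iota(\theta)=\limsup_\rho\rho^{-2}\log|F(\rho e^{i\theta})|$ satisfies $\iota(\theta)+\iota(\theta+\pi/2)\ge0$ [8, Lecture 8]. Here $\iota\le1/2$, so $\iota\ge-1/2$. This is a contradiction.

*Part (ii).* Put $\sigma^2=1+s$ and $\Lambda=\log(1/\varepsilon)$. Constants may depend on $s,\eta,\beta,v$.

Take $b^2=2\sigma^2\Lambda/s$. Gaussian integration by parts and tail bounds give
$$\mathbb E[\mu B_b(X)]=2\varepsilon s\,\Phi(-b/\sigma)=\varepsilon^{1+1/s+o(1)},\qquad\|B_b\|^2\le C\,\mathbb P[|X|>b]=\varepsilon^{1+1/s+o(1)} .$$
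Hence $\mathcal I_0\ge\varepsilon^{1+1/s+o(1)}$.

Now let $w=w_{\lambda,\eta}$ and $g=\mathcal Dw$. Under the slab, $X+Z\sim\mathcal N(0,\sigma^2+\eta^2)$, so
$$\mathbb E[\mu g(X)]=\mathbb E[\mu^2w(X)]\le C\varepsilon(1+\lambda^2)\,e^{-\lambda^2/(2\sigma^2+2\eta^2)} .$$
For $V\sim\mathcal N(0,\varsigma^2)$ with $\varsigma\in\{1,\sigma\}$, integration by parts gives
$$\mathbb E[g(V)^2]=\mathbb E\big[w(V)^2+w'(V)^2+(1-\varsigma^{-2})V^2w(V)^2\big]\ge\mathbb E[w(V)^2].$$
Restrict the last expectation to $V\in[x_1,x_1+1]$, where $x_1=2\varsigma^2\lambda/(2\varsigma^2+\eta^2)$. There $w\ge\Phi((x_1-\lambda)/\eta)$, which yields
$$\mathbb E[g(V)^2]\ge\exp\big\{-\lambda^2/(2\varsigma^2+\eta^2)-C(1+\lambda)\big\}.$$
Write $\lambda^2=y\Lambda$ and use $\|g\|^2\ge v\,\mathbb E[g(X)^2]$. Then
$$\log J(g)\le\Lambda\Big\{-2-\frac y{\sigma^2+\eta^2}+\min\Big(\frac y{2+\eta^2},\,1+\frac y{2\sigma^2+\eta^2}\Big)\Big\}+C\big(1+\sqrt{y\Lambda}\big).$$
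Because $\sigma^2>2$, the expression in braces increases up to $y=(2+\eta^2)(2\sigma^2+\eta^2)/(2s)$, where it equals $-1-1/s-\Delta$. Beyond that point it decreases linearly. The last term therefore adds only $o(\Lambda)$ to the supremum over $y$. Hence $\sup_\lambda J(g)\le\varepsilon^{1+1/s+\Delta+o(1)}$.

*Part (iii).* Let $g=\mathcal Dw$. Since $f\ge\phi/2$ and $a\ge\beta^2$, Lemma 2 gives $\|g\|^2\ge\beta^2\|\mathcal Dg\|_\phi^2/2$.

Lemma 2 also gives $\|w\|_\phi\le\|g\|_\phi$, and $\|xk\|_\phi\le2\|\mathcal Dk\|_\phi$ for $k=g$ and $k=w'$. Using $x^2w=xg+xw'$ and $\mathcal D(w')=g'-w$, we obtain
$$\|(1+x^2)w\|_\phi\le7\|\mathcal Dg\|_\phi\le C\|g\| . \tag{12}$$

Next, put $T(x)=(1+x^2)w(x)e^{-x^2/4}$. Under the slab, $X\sim\mathcal N(0,2)$ and $\mathbb E[\mu^2|X]=1/2+X^2/4$. Hence
$$\mathbb E[\mu g(X)]=\mathbb E[\mu^2w(X)]\le\varepsilon\int T .$$
The function $1+x^2=1+x_+^2+x_-^2$ is a sum of three log-concave functions, and $w(x)=\mathbb P[Z>\lambda-x]+\mathbb P[Z<-\lambda-x]$ is a sum of two. So $T=\sum_{i=1}^6T_i$, where each $T_i$ is $e^{-x^2/4}$ times a log-concave function.

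By the Brascamp–Lieb inequality [2], a probability density of this form has variance at most $2$. By Chebyshev's inequality, at least half of its mass lies in an interval of length $4$. The Cauchy–Schwarz inequality then gives $\int T_i\le4(\int T_i^2)^{1/2}$. Together with (12),
$$\int T\le24\Big(\int T^2\Big)^{1/2}\le C\|g\|,\qquad\text{and so}\qquad J(g)\le C\varepsilon^2 .$$

It remains to bound $\mathcal I_0$ from below. Let $b=2\sqrt{\log(1/\varepsilon)}$, and let $k$ be the odd function with $k'(x)=e^{x^2/4}\mathbf 1(|x|\le b)$. Integration by parts gives $\mathbb E[\mu k(X)]=\varepsilon b/\sqrt\pi$. Moreover,
$$|k(x)|\le Ce^{\min(|x|,b)^2/4},\qquad f\le Ce^{-x^2/2}\ \text{ on }[-b,b],\qquad\mathbb P[|X|>b]\le Ce^{-b^2/2} .$$
Thus $\|k\|^2\le Cb$, and $\mathcal I_0\ge J(k)\ge\varepsilon^2b/C$. ■

### VIII.6. Proof of Theorem 5

Complete the square in (3) and substitute $k=m/a-g$ on $[t,\infty)$. For $\beta\ne0$,
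$$\mathcal I_t(\beta)=\frac2a\int_t^\infty m^2f-2\min_{k(t)=m(t)/a}\int_t^\infty\big\{ak^2+\beta^2(k'-m'/a)^2\big\}f .$$
The first term equals $\mathbb E[m(X)^2\mathbf 1(|X|>t)]/v+O(\beta^2)$. By Lemma 3 and the triangle inequality, the square root of the minimum differs by $O(|\beta|)$ from the square root of
$$\mathcal E=\min_{k(t)=m(t)/a}\int_t^\infty(ak^2+\beta^2k'^2)f .$$
For $t=0$ we have $m(0)=0$, so $\mathcal E=0$. This proves the first claim.

For $t>0$, the choice $k(x)=k(t)e^{-\sqrt a(x-t)/|\beta|}$ gives
$$\mathcal E\le|\beta|\sqrt a\,k(t)^2\{f(t)+o(1)\}.$$
For a lower bound, fix $\delta>0$, restrict the integral to $[t,t+\delta]$, and replace $f$ by its minimum there. The resulting problem is minimized by a hyperbolic cosine, which gives
$$\mathcal E\ge|\beta|\sqrt a\,k(t)^2\tanh\big(\delta\sqrt a/|\beta|\big)\min_{[t,t+\delta]}f .$$
Let $\beta\to0$ and then $\delta\to0$. We obtain $\mathcal E=|\beta|\,m(t)^2f(t)v^{-3/2}+o(|\beta|)$. ■

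### VIII.7. Proof of Lemma 2

If either side is finite, then $k'$ is locally square integrable. For compactly supported $k$, both claims follow by integration by parts, using $\int x(k^2)'\phi=\int(x^2-1)k^2\phi$.

In general, take even, compactly supported cutoffs $\chi_n\uparrow1$ with $|\chi_n'|\le1/n$. Then $\mathcal D(\chi_nk)=\chi_n\mathcal Dk-\chi_n'k$ and $(\chi_nk)'=\chi_nk'+\chi_n'k$, where $\|\chi_n'k\|_\phi\to0$. Let $n\to\infty$. ■

### VIII.8. Proof of Lemma 3

Oddness follows from symmetry. Next, $m'(x)=\mathbb V[\mu|X=x]>0$. Also $m'(X)=\mathbb V[u_X|X]\le\mathbb E[u_X^2|X]$, so Jensen's inequality gives $\mathbb E[m'(X)^2]\le\mathbb E[u_X^4]=3$.

Finally, the likelihood $\phi(x-\mu)$ is a decreasing function of $(\mu-x)^2$. Chebyshev's association inequality gives
$$(m(x)-x)^2\le\mathbb E[(\mu-x)^2|X=x]\le\mathbb E[(\mu-x)^2]=x^2+\kappa .\qquad■$$

### VIII.9. Proof of Lemma 4

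Using the cutoffs $\chi_n$, we may assume that $g$ vanishes beyond some knot $b$. If $\beta=0$, we may also assume that $g$ is smooth.

Interpolate $g$ linearly at those of the first $K$ knots that lie in $[t,b]$. For large $K$, the odd extension of this interpolant has compact support and belongs to the span. Its derivative is the cellwise average of $g'$, which converges to $g'$ in $L^2[t,b]$ as the mesh shrinks. Since $f$ and $a$ are bounded, the interpolants converge to $g$ in $\mathcal H_t$. ■
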